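\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assumptionA}{Assumption A}
\newtheorem*{assumptionB}{Assumption B}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[Finite Families of Domineering Claims]
{Nonlinear Snell Envelopes and Finite Families of Domineering Claims}
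\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many global domineering claims are needed to recover a
nonlinear Snell envelope as their pointwise minimum. The filtration is
Brownian--Poisson, and the driver is Lipschitz, satisfies a comparison
condition, and need not be convex. Finite families achieve every
uniform accuracy if and only if the reflection is continuous. In that
case three claims suffice when the jump intensity is finite or zero,
and two suffice when it is infinite. Neither number can be lowered in
general. For $n\geq2$ claims with accuracy $\eps$ and surplus at most
$h\geq3\eps$, we find the sharp threshold on the total continuous
reflection below which such a family always exists. The threshold is
also sharp for the Black--Scholes American put: as $\eps\to0$, three
claims need only a bounded surplus, whereas two need a surplus
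exponential in $1/\eps$. Finally, if the reflection has a
square-integrable density and nondegenerate jumps are present, the
envelope is exactly the minimum of two claims.
\end{abstract}

\maketitle

\section{Introduction}

The value of an optimal stopping problem is a supermartingale, whereas
the upper bounds supplied by duality are martingales. In financial
terms, the first is the price of an American option, and the others are
prices of European options that dominate it. Since a minimum of
martingales is a supermartingale, one may try to recover the American
price, at all times at once, as the least of several European prices.
This paper determines how many are needed and how large they must be.

Consider the filtration of a Brownian motion and of a Poisson random
measure with intensity $\nu$ on a mark space $E$. Let $\mathcal E^f$ be
the evaluation given by a backward stochastic differential equation
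(BSDE) whose driver $f$ is Lipschitz and satisfies a comparison
condition. For a left-limited, right-upper semicontinuous reward
$Y\in\mathcal S^2$, Grigorova et al.~\cite{GIOOQ} identified the value
\[
R_S=\operatorname*{ess\,sup}_{S\leq\tau\leq T}
\mathcal E^f_{S,\tau}(Y_\tau)
\]
with the solution of a reflected BSDE with two reflection processes,
$A$ and $B$.

Following Jamshidian~\cite{Jamshidian}, Bouhadou, Lamhadoul and
Ouknine~\cite{BLO} call a strong $\mathcal E^f$-martingale $D\geq Y$ on
$[0,T]$ a global domineering claim. They construct an optimal claim,
that is, one with $D_0=R_0$. They also show that some global claim
equals $R$ at a stopping time $S$ exactly when $A_S=B_{S-}=0$
\cite[Proposition~4.8]{BLO}. A single claim therefore cannot follow the
envelope once reflection has begun. We ask whether a fixed finite
family can do so, with its members taking turns.

Our first result (Theorem~\ref{thm:number}) says that finite families
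approximate $R$ uniformly in $(t,\omega)$ if and only if the reflection
is continuous. In that case their size need not grow with the accuracy:
for every $\eps>0$ there are three optimal claims such that, almost
surely,
\[
\boxed{R_t\leq D^1_t\wedge D^2_t\wedge D^3_t\leq R_t+\eps,
\qquad 0\leq t\leq T.}
\]
If $\nu(E)=\infty$, two claims suffice. If $\nu(E)<\infty$, and in
particular in a Brownian filtration, there are continuous rewards for
which no minimum of two claims stays within a bounded distance of $R$.

The main result (Theorem~\ref{thm:sharp}) is quantitative. Suppose here
that $f$ does not depend on $y$; in general the quantities below are
discounted. We seek $n\geq2$ claims, each at most $R+h$, whose minimum
is at most $R+\eps$, where $h\geq3\eps$. They exist whenever the
reflection is continuous and $\|A_T\|_\infty<a_n(\eps,h)$, where
\begin{equation}\label{eq:threshold}
\boxed{
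a_n(\eps,h)=
\begin{cases}
\dfrac{n-2}{n}\,h+\dfrac{2\eps}{n}
\Bigl(2+\log\dfrac{h-\eps}{2\eps}\Bigr),&\nu(E)<\infty,\\[3mm]
\dfrac{n-1}{n}\,h+\dfrac{\eps}{n},&\nu(E)=\infty.
\end{cases}}
\end{equation}
For every driver, no larger constant has this property. The first line
of \eqref{eq:threshold} explains the difference between two claims and
three. Without frequent jumps, the minimum passes from one claim to
another only when both are near $R$. A third claim can hold the
accumulated surplus during these exchanges. With two claims, the
surplus must be stored on an exponentially unlikely event.

We then turn to exact representation (Theorem~\ref{thm:exact}). If the
reflection has a square-integrable density and nondegenerate jumps are
present, however rare, then $R=D^1\wedge D^2$ for two optimal claims.
This applies to the American put whenever $\nu\neq0$. In the
Black--Scholes filtration, by contrast, the put is not the minimum of
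any finite family, and \eqref{eq:threshold} is sharp for the put itself
(Corollary~\ref{cor:put}).

The closest earlier result is Gilat's theorem~\cite{Gilat} that every
nonnegative submartingale has the law of the absolute value of a
martingale. Constructions were given by Protter and Sharpe~\cite{PS}
and Barlow~\cite{Barlow}, and the continuous case was studied by Barlow
and Yor~\cite{BY}. If $f=0$ and $M$ is a martingale with $|M|=2A$, then
$R+M^+$ and $R+M^-$ are martingales with minimum $R$. So two claims
suffice in the linear case if one may enlarge the filtration by sign
changes adapted to $A$. Our exact construction borrows this idea of
switching. Here, however, the filtration is prescribed, and this is the
source of the number three and of the logarithm in
\eqref{eq:threshold}.

Jourdain and Martini~\cite{JM} and Christensen, Kallsen and
Lenga~\cite{CKL} study a single path-independent European claim that
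matches the American price on the continuation region. Kosmala and
Moriarty~\cite{KM} represent a nonlinear value function on an interval
as the infimum of an infinite family of majorants. Our families are
finite and also cover the stopping region, at the price of being
path-dependent. As for methods, realizing a random variable by a
stochastic integral in a short time goes back to Dudley~\cite{Dudley}.
Martingales obtained by splitting along prescribed segments appear in
Aumann and Hart~\cite{AH} and in the Bellman function method on
nonconvex domains~\cite{SZ}.

Section~2 fixes the framework and derives the equation of the surplus
$D-R$. Section~3 constructs claims from deterministic splitting
schemes. Section~4 contains the lower bounds, the main theorems and the
application to the put.

\section{Probabilistic framework and the surplus of a claim}

We use the setting of \cite{BLO}. Fix $T>0$. Let $W$ be a real Brownian
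motion and $N$ an independent Poisson random measure on $[0,T]\times E$
with compensator $dt\,\nu(de)$, where $\nu$ is $\sigma$-finite and may
be zero. Let $\widetilde N$ be the compensated measure and $(\F_t)$ the
augmented filtration of $W$ and $N$. We write $\|\cdot\|_\nu$ for the
norm of $L^2_\nu=L^2(E,\nu)$. The space $\mathcal S^2$ consists of the
optional processes with square-integrable supremum. The spaces
$\mathbb H^2$ and $\mathbb H^2_\nu$ consist of the square-integrable
predictable integrands for $W$ and $\widetilde N$. Relations between
processes hold up to indistinguishability.

The driver $f(t,y,z,k)$ is predictable, $f(\cdot,0,0,0)\in\mathbb H^2$,
and $f$ is Lipschitz with constant $L>0$ in each of $y,z\in\mathbb R$
and $k\in L^2_\nu$. The following comparison condition (see \cite{QS})
is in force throughout.

\begin{assumptionA}
There is a jointly measurable predictable family
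$\gamma_t^{y,z,k_1,k_2}\geq-1$, bounded in $L^2_\nu$, such that
\[
f(t,y,z,k_1)-f(t,y,z,k_2)\geq
\langle\gamma_t^{y,z,k_1,k_2},k_1-k_2\rangle_\nu .
\]
\end{assumptionA}

A \emph{reward} is a left-limited, right-upper semicontinuous process
$Y\in\mathcal S^2$. By \cite{GIOOQ}, its nonlinear Snell envelope is the
first component of the unique solution
$(R,Z,k,A,B)\in\mathcal S^2\times\mathbb H^2\times\mathbb H^2_\nu
\times\mathcal S^2\times\mathcal S^2$ of
\begin{equation}\label{eq:rbsde}
R_t=R_0-\int_0^tf(s,R_s,Z_s,k_s)\,ds+\int_0^tZ\,dW
+\int_0^t\!\!\int_Ek\,d\widetilde N-A_t-B_{t-}
\end{equation}
with $R\geq Y$ and $R_T=Y_T$. Here $A$ and $B$ are nondecreasing and
right-continuous, $A_0=B_{0-}=0$, $A$ is predictable and $B$ is purely
discontinuous. The continuous part of $A$ and the process $B$ grow only
on $\{R=Y\}$, and $A$ jumps only on $\{R_-=Y_-\}$.

We say that the \emph{reflection is continuous} if $A$ is continuous
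and $B_{T-}=0$. The conditions just listed imply this when $Y$ is
c\`adl\`ag and has no negative jump at predictable times.

A \emph{claim} always means a global domineering claim: a process
$D\in\mathcal S^2$ such that $D\geq Y$ and
$D_\sigma=\mathcal E^f_{\sigma,\tau}(D_\tau)$ for all stopping times
$\sigma\leq\tau\leq T$. Equivalently, $D\geq Y$ is the first component
of a square-integrable solution $(D,Z^D,k^D)$ of the BSDE with driver
$f$. Every claim dominates $R$ \cite[Proposition~4.4]{BLO}. A claim is
\emph{optimal} if $D_0=R_0$.

Fix $\mu\in[0,L]$ such that $y\mapsto f(t,y,z,k)+\mu y$ is
nondecreasing. One can always take $\mu=L$, and one can take $\mu=0$ if
$f$ does not depend on $y$.

\begin{definition}[Surplus and cover]
The \emph{surplus} of a claim $D$ and the \emph{discounted reflection}
are
\[
X_t:=e^{-\mu t}(D_t-R_t),\qquad K_t:=\int_0^te^{-\mu s}\,dA_s .
\]
An \emph{$(n,\eps,h)$-cover} is a family of $n$ claims whose vector of
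surpluses stays, on $[0,T]$, in
\[
\Sigma(\eps,h):=\{x\in[0,h]^n:\ \min_ix_i\leq\eps\}.
\]
\end{definition}

Suppose that the reflection is continuous, and set
\[
g(t,x,z,l):=\mu x+e^{-\mu t}\bigl[
f(t,R_{t-}+e^{\mu t}x,Z_t+e^{\mu t}z,k_t+e^{\mu t}l)
-f(t,R_{t-},Z_t,k_t)\bigr].
\]
Then $g(t,0,0,0)=0$. Moreover, $g$ is nondecreasing and $2L$-Lipschitz
in $x$, and $L$-Lipschitz in $z$ and in $l$. With
$H_t=e^{-\mu t}(Z^D_t-Z_t)$ and $l_t=e^{-\mu t}(k^D_t-k_t)$, the
surplus satisfies
\begin{equation}\label{eq:surplus}
dX_t=dK_t-g(t,X_t,H_t,l_t)\,dt+H_t\,dW_t
+\int_El_t(e)\,\widetilde N(dt,de).
\end{equation}
Conversely, every solution
$(X,H,l)\in\mathcal S^2\times\mathbb H^2\times\mathbb H^2_\nu$ of
\eqref{eq:surplus} with $X\geq0$ defines a claim
$D_t=R_t+e^{\mu t}X_t$, which is optimal if $X_0=0$.

\begin{remark}[Prescribing the reflection]\label{rem:prescribe}
Every continuous, adapted, nondecreasing $K$ with $K_0=0$ and
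$K_T\in L^2$ is the discounted reflection of a continuous reward. Put
$A_t=\int_0^te^{\mu s}dK_s$ and solve
$Y_t=-\int_0^tf(s,Y_s,0,0)\,ds-A_t$ pathwise. Gronwall's lemma gives
$Y\in\mathcal S^2$, and $(Y,0,0,A,0)$ solves the reflected BSDE.
\end{remark}

\section{Construction of claims by splitting}

In this section the reflection is continuous. We write
$\ind=(1,\dots,1)$ and
\[
n_0:=2\ \text{ if }\nu(E)<\infty,\qquad
n_0:=1\ \text{ if }\nu(E)=\infty.
\]

\subsection{From martingales to claims}

The driver has little effect on a martingale whose integrands are small
in $L^1(dt)$, even if they are large in $L^2(dt)$.

\begin{lemma}[Transfer]\label{lem:transfer}
Let $M=\int H\,dW+\int\!\int_El\,d\widetilde N$ with $H\in\mathbb H^2$
and $l\in\mathbb H^2_\nu$, and put $v_t:=L(|H_t|+\|l_t\|_\nu)$. Suppose
that $K+M\geq-\delta$ and $\int_0^Tv_t\,dt\leq\delta$ for a constant
$\delta>0$. Then some optimal claim has surplus $X\leq K+M+3\delta$.
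\end{lemma}

\begin{proof}
Let $U_t:=2\delta+K_t+M_t+\int_0^tv_s\,ds$, so that
$\delta\leq U\leq K+M+3\delta$. Writing $\bar\theta$ for the projection
of $\theta$ on $[0,1]$, consider the pathwise equation
\[
U_{t-}\,d\theta_t=(1-\bar\theta_t)\,dK_t
-\bigl[\bar\theta_tv_t
+g(t,\bar\theta_tU_{t-},\bar\theta_tH_t,\bar\theta_tl_t)\bigr]dt,
\qquad\theta_0=0.
\]
Its coefficients are Lipschitz in $\theta$, with a constant that is
pathwise integrable against $dK+dt$. Picard iteration gives a
continuous adapted solution of finite variation.

On $\{\theta\leq0\}$ we have $d\theta=dK/U_-\geq0$. On
$\{\theta\geq1\}$ we have $d\theta\leq0$, because
\[
g(t,U_{t-},H_t,l_t)\geq g(t,0,H_t,l_t)\geq-v_t.
\]
Hence $0\leq\theta\leq1$. For $X:=\theta U$, integration by parts gives
\[
dX_t=dK_t-g(t,X_{t-},\theta_tH_t,\theta_tl_t)\,dt+\theta_t\,dM_t .
\]
This is \eqref{eq:surplus} with integrands $(\theta H,\theta l)$.
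Finally, $X_0=0$ and $0\leq X\leq U\in\mathcal S^2$.
\end{proof}

\subsection{Splitting schemes}

\begin{definition}[Splitting]
Let $\Sigma\subset\mathbb R^n$. A \emph{split} replaces a point $x$ in
the relative interior of a segment $[p,q]$ by its endpoints. It is
\emph{admissible in $\Sigma$} if
\begin{enumerate}[label=(\alph*)]
\item $[p,q]\subset\Sigma$, or
\item $\nu(E)=\infty$ and $[p,x]\cup\{q\}\subset\Sigma$.
\end{enumerate}
For $x\in\Sigma$, we write $x\rightsquigarrow F$ in $\Sigma$ if some
finite tree of admissible splits, possibly reduced to its root, has
root $x$ and all its leaves in $F$.
\end{definition}

For example, a point of a simplex contained in $\Sigma$ can be split
into the vertices of that simplex. The next lemma carries out any such
tree before a predictable deadline.

\begin{lemma}[Realization]\label{lem:realize}
Let $\sigma\leq\tau\leq T$ be stopping times and $G\in\F_\sigma$.
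Suppose that there are stopping times $\tau_m$ with
$\sigma=\tau_0<\tau_1<\cdots\uparrow\tau$ on $G$. If
$x\rightsquigarrow F$ in $\Sigma$ and $\eta>0$, there is a bounded
$\mathbb R^n$-valued martingale $M$ such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $M$ vanishes off $G$ and on $[0,\sigma]$, and is constant after
$\tau$;
\item on $G$, $x+M$ stays in $\Sigma$ and $x+M_\tau\in F$;
\item the integrands of each $M^i$ satisfy
$\int_0^T(|H^i_t|+\|l^i_t\|_\nu)\,dt\leq\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ bound the lengths of the segments in the tree. Choose numbers
$\delta_m>0$ with
\[
C\sum_m\sqrt{\delta_m}\leq\eta,\qquad
\Pp(G\cap\{\tau_{m+1}-\tau_m<\delta_m\})\leq2^{-m}.
\]
If $\nu(E)=\infty$, there are sets of arbitrarily large finite measure,
so we may also arrange that $1/\delta_m=\nu(E_m)$ for some
$E_m\subset E$. Let $I_m:=(\tau_m,(\tau_m+\delta_m)\wedge\tau_{m+1}]$ on
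$G$, and $I_m:=\varnothing$ off $G$. For $t<\tau$ put
\[
\Lambda_t:=\sum_m\frac{|I_m\cap[0,t]|}{\delta_m},\qquad
\widehat W_t:=\sum_m\int_0^t\frac{\ind_{I_m}}{\sqrt{\delta_m}}\,dW,
\]
and, if $\nu(E)=\infty$, put
$\widehat N_t:=\sum_mN((I_m\cap[0,t])\times E_m)$. The continuous
process $\Lambda$ is the bracket of $\widehat W$ and the compensator of
$\widehat N$. By the Borel--Cantelli lemma, $\Lambda_t\to\infty$ as
$t\uparrow\tau$, almost surely on $G$.

Suppose that at a stopping time $\rho<\tau$ we are at a node $y$ that
is to be split into $p$ and $q$. In cases (a) and (b) respectively,
follow the local martingale
\[
y+(q-p)(\widehat W_t-\widehat W_\rho),\qquad
q+(y-q)e^{\Lambda_t-\Lambda_\rho}
\ind_{\{\widehat N_t=\widehat N_\rho\}},
\]
until it reaches $p$ or $q$. The first stays in $[p,q]$ and the second
in $[p,y]\cup\{q\}$. Since $\Lambda$ explodes at $\tau$, each stops
strictly before $\tau$. We can thus go through the whole tree before
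$\tau$, and we call the resulting process $x+M$.

On $I_m$ we have $|H^i|+\|l^i\|_\nu\leq C/\sqrt{\delta_m}$, and the
integrands vanish elsewhere. This gives (iii). Since $M$ is bounded,
the It\^o isometry up to $\tau_m$ and monotone convergence show that
its integrands are square-integrable. Hence $M$ is a martingale.
\end{proof}

\begin{definition}[Scheme]
A \emph{scheme} with accuracy $\eps$ and heights $(h_j)$ consists of a
finite or infinite sequence $0=u_0<u_1<\cdots$ and finite sets
$F_j\subset\mathbb R^n$, with $F_0=\{0\}$, such that at every step
\[
x+(u_{j+1}-u_j)\ind\rightsquigarrow F_{j+1}
\quad\text{in }\Sigma(\eps,h_j),\qquad x\in F_j.
\]
Its \emph{mesh} is $\sup_j(u_{j+1}-u_j)$ and its \emph{length} is
$\sup_ju_j$.
\end{definition}

\begin{proposition}[Claims generated by a scheme]\label{prop:scheme}
Consider a scheme with accuracy $\eps$, mesh at most $\delta$, and
heights $h_j\leq C(1+u_j)$ for some constant $C$. Suppose that $K_T$ is
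almost surely smaller than its length, and put
$\sigma_j:=\inf\{t:K_t\geq u_j\}\wedge T$. Then there are $n$ optimal
claims such that $\min_iX^i\leq\eps+3\delta$ on $[0,T]$, and
\[
\max_iX^i\leq h_j+3\delta
\quad\text{on }[\sigma_j,\sigma_{j+1}],\text{ whenever }\sigma_j<T.
\]
\end{proposition}

\begin{proof}
We construct $M$ step by step, with $M_0=0$, so that
$M_{\sigma_j}+u_j\ind\in F_j$ on $\{\sigma_j<T\}$. On this event, the
continuous nonincreasing process $(u_{j+1}-K_t)\wedge(T-t)$ is positive
at $\sigma_j$ and first vanishes at $\sigma_{j+1}$. The successive
times at which it is halved increase strictly to $\sigma_{j+1}$. We may
therefore apply Lemma~\ref{lem:realize} on $[\sigma_j,\sigma_{j+1}]$,
with $\eta=2^{-j-1}\delta/L$, on each of the finitely many events
$\{\sigma_j<T,\ M_{\sigma_j}+u_j\ind=x\}$.

On this interval, $M+u_{j+1}\ind\in\Sigma(\eps,h_j)$ and
$u_{j+1}-\delta\leq K\leq u_{j+1}$. Thus
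\[
-\delta\leq K+M^i\leq h_j,\qquad\min_i(K+M^i)\leq\eps.
\]
Almost surely $\sigma_j=T$ for large $j$. So $M$ is a local martingale
on $[0,T]$, bounded by a multiple of $1+K_T$, and hence
square-integrable. Apply Lemma~\ref{lem:transfer} to each $M^i$.
\end{proof}

\subsection{Explicit schemes}

The first scheme keeps $n_0$ coordinates at zero and shares the total
equally among the others.

\begin{lemma}[Equal sharing]\label{lem:share}
Let $n>n_0$ and $c(u):=nu/(n-n_0)$. Let $F(u)$ be the set of vectors
with $n_0$ coordinates equal to $0$ and the others equal to $c(u)$. If
$u\geq0$, $\delta>0$ and $x\in F(u)$, then
\[
x+\delta\ind\rightsquigarrow F(u+\delta)
\quad\text{in }\Sigma(\delta,c(u+\delta)).
\]
\end{lemma}

\begin{proof}
For $b>0$, the set $\{y\in[0,b]^m:\sum_iy_i=(m-1)b\}$ is a simplex. Its
$i$th vertex has $i$th coordinate $0$ and all others $b$, and the
barycentric weight of this vertex is $1-y_i/b$. Put $c'=c(u+\delta)$
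and $y=x+\delta\ind$. Then $0\leq y_i<c'$ and $\sum_iy_i=(n-n_0)c'$. We
may assume that $y_1=\delta$.

Let $n_0=1$. Then $y$ lies in the simplex with vertex set
$F(u+\delta)$. For $i=2,\dots,n$ in turn, split the current point into
the $i$th vertex $q$ and the point $p$ obtained by deleting the weight
of that vertex and renormalizing; then continue from $p$. Moving
towards $p$ increases the weight of the first vertex, so the first
coordinate stays at most $\delta$. These splits are admissible by (b).

Let $n_0=2$. First keep $y_1=\delta$ fixed. The other $n-1$ coordinates
have sum $(n-2)c''$, where $c''=c'-\delta/(n-2)\geq c(u)+\delta$. By (a)
we can split them into the permutations of $(0,c'',\dots,c'')$. Now
keep the zero coordinate fixed. The other $n-1$ coordinates lie in
$[0,c']$ and have sum $(n-2)c'$, so we can split them into the
permutations of $(0,c',\dots,c')$.
\end{proof}

For $h\geq3\eps>0$ and $n\geq2$, write
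\[
\phi:=\eps\Bigl(2+\log\frac{h-\eps}{2\eps}\Bigr),\qquad
a_n^{\mathrm f}(\eps,h):=\frac{(n-2)h+2\phi}{n}.
\]
Thus $a_n=a_n^{\mathrm f}$ when $\nu(E)<\infty$. Since $\log x\leq x-1$,
we have $2\eps\leq\phi\leq(h+\eps)/2<h$.

\begin{lemma}[Schemes of bounded height]\label{lem:long}
Let $n\geq2$, $h\geq3\eps>0$ and $a<a_n(\eps,h)$. There are finite
schemes with accuracy $\eps$, constant height $h$, length greater than
$a$, and arbitrarily small mesh.
\end{lemma}

\begin{proof}
\step{Step 1: $\nu(E)=\infty$.}
Use Lemma~\ref{lem:share}, with steps at most $\eps$, until
$c(u)=h-\eps$. Then continue for a further length $\eps$ without
splitting. The total length is $\frac{n-1}{n}(h-\eps)+\eps=a_n$.

\step{Step 2: $\nu(E)<\infty$ and $n=2$.}
Take steps $\delta=\eps/m$, where $m\geq2$, and put
\[
b_j:=2j\delta\quad(j\leq m),\qquad
b_j:=2\eps(1-1/m)^{-(j-m)}\quad(j\geq m).
\]
Let $J\geq m$ be the last index with $b_J\leq h-\eps$. For $j\leq J$
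let $F_j:=\{(b_i,0),(0,b_i):0\leq i\leq j\}$.

If $i<m$, the point $(b_i+\delta,\delta)$ lies on the segment from
$(b_{i+1},0)$ to $(0,b_{i+1})$. This segment is contained in
$\Sigma(\eps,h)$, since $b_{i+1}\leq2\eps$. If $m\leq i<J$, use the two
splits
\[
(b_i+\delta,\delta)=\Bigl(1-\frac1m\Bigr)(b_{i+1},0)
+\frac1m(\eps,\eps),\qquad
(\eps,\eps)=\frac12(b_m,0)+\frac12(0,b_m).
\]
Both segments lie in $\Sigma(\eps,h)$. By symmetry this defines the
first $J$ steps. Add $m$ steps without splitting, which is allowed
because $b_J+\eps\leq h$. The length is
\[
2\eps+\frac\eps m\left\lfloor
\frac{\log((h-\eps)/(2\eps))}{-\log(1-1/m)}\right\rfloor .
\]
It is at most $\phi$ and tends to $\phi=a_2$ as $m\to\infty$.

\step{Step 3: $\nu(E)<\infty$ and $n\geq3$.}
Use Lemma~\ref{lem:share}, with steps at most $\eps$, until
$c(u)=h-\phi$. Then apply Step~2 to the two zero coordinates and do not
split the others, which remain at most $h$. The length tends to
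$\frac{n-2}{n}(h-\phi)+\phi=a_n$.
\end{proof}

\section{Finite families of claims and the representation results}

\subsection{Lower bounds}

The following inequality shows that the last two schemes cannot be
improved by continuous martingales. It holds on any filtered
probability space satisfying the usual conditions.

\begin{proposition}[A martingale inequality]\label{prop:lower}
Let $n\geq2$ and $h\geq3\eps>0$. Let $K$ be any continuous, adapted,
nondecreasing process with $K_0=0$. Let $X$ be a continuous process
with values in $\Sigma(\eps,h)$ such that each $X^i-K$ is a local
martingale. Then, for every $a>a_n^{\mathrm f}(\eps,h)$,
\[
\Pp(K_T<a)\geq\frac{a-a_n^{\mathrm f}(\eps,h)}{2(a+h)}.
\]
\end{proposition}

\begin{proof}
Put $q:=\Pp(K_T<a)$, $s_t:=a-K_t$ and $s^*:=\phi-\eps\in[\eps,a)$.
Define
\[
\sigma:=\inf\{t:s_t\leq s^*\}\wedge T,\qquad
\zeta:=\inf\{t:s_t\leq0\}\wedge T,\qquad G:=\{s_\sigma=s^*\}.
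\]
Then $\Pp(G^c)\leq q$ and $\Ee[s_\zeta]\leq aq$. Let $\iota$ be the
first index with $X^\iota_\sigma\leq\eps$, and let
\[
\tau:=\inf\{t\geq\sigma:\min_{i\neq\iota}X^i_t\leq\eps\}\wedge\zeta .
\]
On $[\sigma,\tau)$ all the other coordinates exceed $\eps$. By
continuity, $w:=\eps-X^\iota$ therefore lies in $[0,\eps]$ on the
closed interval $[\sigma,\tau]$.

\step{Step 1: A martingale and a supermartingale.}
Set $\beta(s):=\frac{h-\eps}{\eps}e^{-(s-\eps)^+/\eps}$, so that
$\beta\geq\beta(s^*)=2$ on $[0,s^*]$. On $G$, for
$\sigma\leq t\leq\tau$, define
\[
V_t:=\sum_{i\neq\iota}X^i_t-X^\iota_t-(n-2)(h-s_t),\qquad
\Psi_t:=\beta(s_t)\bigl(w_t+(\eps-s_t)^+\bigr).
\]
Both processes are bounded. The terms in $dK$ cancel in $V$, so $V$ is
a martingale. The finite-variation part of $d\Psi$ is
\[
\ind_{\{s_t>\eps\}}\,\beta(s_t)\Bigl(\frac{w_t}{\eps}-1\Bigr)dK_t\leq0,
\]
so $\Psi$ is a nonnegative supermartingale.

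\step{Step 2: Comparison at $\tau$.}
Each $X^i+s$ is a bounded martingale on $[0,\zeta]$. Hence
$X^i_\tau-(h-s_\tau)\leq\Ee[s_\zeta\mid\F_\tau]$. Applying this to
$n-2$ of the coordinates gives, on $G$,
\[
V_\tau\leq\xi+(n-2)\,\Ee[s_\zeta\mid\F_\tau],\qquad
\xi:=\min_{i\neq\iota}X^i_\tau-X^\iota_\tau .
\]
If $\min_{i\neq\iota}X^i_\tau\leq\eps$, then
$\xi\leq w_\tau\leq\Psi_\tau$. If $s_\tau=0$, then
$\xi\leq h-\eps+w_\tau\leq\Psi_\tau$. In the remaining case $K_T<a$,
and $\xi\leq h$. By Step~1,
\begin{equation}\label{eq:VPsi}
\Ee[\ind_G(V_\sigma-\Psi_\sigma)]
\leq\Ee[\ind_G(V_\tau-\Psi_\tau)]\leq\bigl((n-2)a+h\bigr)q.
\end{equation}

\step{Step 3: The total at $\sigma$.}
Put $\Gamma:=(n-2)(h-s^*)+2\eps>0$. On $G$ we have
$\Psi_\sigma=2w_\sigma$, so
$V_\sigma-\Psi_\sigma=\sum_iX^i_\sigma-\Gamma$. Off $G$ we use
$\sum_iX^i_\sigma\leq nh$. Together with \eqref{eq:VPsi}, this yields
\[
n(a-s^*)-naq\leq n\,\Ee[K_\sigma]\leq\sum_i\Ee[X^i_\sigma]
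\leq\Gamma+\bigl((n-2)a+(n+1)h\bigr)q .
\]
Since $\Gamma+ns^*=na_n^{\mathrm f}$, we obtain
$a-a_n^{\mathrm f}\leq2(a+h)q$.
\end{proof}

To apply such bounds to claims, we remove the driver and the jumps on a
short interval. For a surplus $X^i$ with integrands $(H^i,l^i)$, write
$g^i_t:=g(t,X^i_t,H^i_t,l^i_t)$. This process is square-integrable for
$d\Pp\otimes dt$.

\begin{lemma}[Linearization]\label{lem:linear}
Suppose that $\nu(E)<\infty$ and that the reflection is continuous. Let
$0\leq t_0<t'\leq T$ with $K_{t_0}=0$, let $\eta>0$, and let
$X^1,\dots,X^n$ be surpluses. Put
\[
\Theta_t:=\sum_i\int_{t_0}^t
\bigl(|g^i_s|+\sqrt{\nu(E)}\,\|l^i_s\|_\nu\bigr)ds.
\]
There is a stopping time $\rho\in(t_0,t']$ such that the continuous
processes
\[
\widetilde X^i_t:=\eta+X^i_{t_0}+K_{t\wedge\rho}
+\int_{t_0}^{t\wedge\rho}H^i\,dW,\qquad t\geq t_0,
\]
satisfy $X^i\leq\widetilde X^i\leq X^i+2\eta$ on $[t_0,\rho)$, and
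\[
\Pp(\rho<t'\mid\F_{t_0})\leq\nu(E)(t'-t_0)
+\eta^{-1}\Ee[\Theta_{t'}\mid\F_{t_0}].
\]
\end{lemma}

\begin{proof}
Let $\rho$ be the minimum of $t'$, the first jump time of $N$ after
$t_0$, and the first time at which $\Theta=\eta$. For $t_0\leq t<\rho$,
equation~\eqref{eq:surplus} gives
\[
\widetilde X^i_t-X^i_t-\eta
=\int_{t_0}^t\Bigl(g^i_s+\int_El^i_s\,d\nu\Bigr)ds,
\]
whose absolute value is at most $\Theta_t\leq\eta$. The last assertion
follows from Markov's inequality.
\end{proof}

\subsection{The number of claims}

Recall that $n_0+1$ equals three if $\nu(E)<\infty$ and two if
$\nu(E)=\infty$.

\begin{theorem}[Uniform approximation]\label{thm:number}
For every reward, the following assertions are equivalent.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item The reflection is continuous.
\item For every $\eps>0$, there are $n_0+1$ optimal claims with
$\min_iD^i\leq R+\eps$.
\item For every $\eps>0$, there are finitely many claims with
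$\min_iD^i\leq R+\eps$.
\end{enumerate}
If they hold, then for all $n>n_0$ and $\eps>0$ there are $n$ optimal
claims with
\begin{equation}\label{eq:linear-bound}
\min_iX^i_t\leq\eps,\qquad
\max_iX^i_t\leq\frac{n}{n-n_0}K_t+\eps,\qquad0\leq t\leq T.
\end{equation}
Moreover, for every $f$ and $\nu$ there is a continuous reward
satisfying \textnormal{(i)} such that, for any $n_0$ claims,
$\sup_t\min_i(D^i_t-R_t)$ is not essentially bounded.
\end{theorem}

\begin{proof}
\step{Step 1: (i) implies \eqref{eq:linear-bound} and (ii).}
By Lemma~\ref{lem:share}, $u_j=j\delta$ and $F_j=F(u_j)$ define a
scheme with accuracy $\delta$, infinite length and heights
$h_j=c(u_{j+1})$. Proposition~\ref{prop:scheme} gives optimal claims
with $\min_iX^i\leq4\delta$ and
\[
X^i_t\leq c(K_t+\delta)+3\delta\leq\frac{n}{n-n_0}K_t+6\delta.
\]
As $\delta$ is arbitrary, \eqref{eq:linear-bound} and (ii) follow.
Clearly (ii) implies (iii).

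\step{Step 2: (iii) implies (i).}
Integrals against $W$ and $\widetilde N$ do not jump at predictable
times. By \eqref{eq:rbsde}, every claim therefore satisfies
\[
D_\tau-R_\tau=D_{\tau-}-R_{\tau-}+\Delta A_\tau\geq\Delta A_\tau
\]
at predictable times $\tau>0$. Also, for $t<T$,
\[
D_{t+}-R_{t+}=D_t-R_t+\Delta B_t\geq\Delta B_t.
\]
A finite minimum commutes with right limits, so (iii) bounds these
jumps by every $\eps>0$. Since $A$ is predictable and $B$ is purely
discontinuous, (i) follows.

\step{Step 3: The example, and failure of one claim.}
Let $t_0=T/2$ and $t_m=t_0(1+e^{-4m^2})$ for $m\geq1$. Choose a
partition $(G_m)_{m\geq1}$ of $\Omega$ in $\F_{t_0}$ with $\Pp(G_m)$
proportional to $m^{-4}$. On $G_m$, let $K$ vanish until $t_0$, grow
linearly to $m$ on $[t_0,t_m]$, and then remain constant. As
$K_T\in L^2$, Remark~\ref{rem:prescribe} provides a continuous reward.

Write $\Pp_m=\Pp(\,\cdot\mid G_m)$. Constants $C$ below may depend on
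the claims but not on $m$. For a square-integrable process $\psi$, the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:short}
\Ee_m\int_{t_0}^{t_m}|\psi_t|\,dt\leq Cm^2e^{-2m^2}.
\end{equation}
By \eqref{eq:surplus}, every surplus satisfies
$\Ee_m[X_{t_m}]\geq m-o(1)$ and is thus unbounded. This settles the
case $n_0=1$.

\step{Step 4: Failure of two claims when $\nu(E)<\infty$.}
Suppose that $X^1\wedge X^2\leq b-2$ for a constant $b>2$. Apply
Lemma~\ref{lem:linear} with $t'=t_m$ and $\eta=1$, and work under
$\Pp_m$. By \eqref{eq:short}, $\Pp_m(\rho<t_m)\leq Ce^{-m^2}$. The
processes $\widetilde X^1,\widetilde X^2$ are nonnegative, and their
minimum $y$ is at most $b$. The martingale
$Q:=\widetilde X^1-\widetilde X^2$ satisfies
$\Ee_m[\sup_tQ_t^2]\leq Cm^4$, because $X^1,X^2\in\mathcal S^2$. Put
\[
\sigma:=\inf\{t:K_t\geq2b\}\wedge\rho,\qquad
\tau:=\inf\{t\geq\sigma:Q_t=0\}\wedge\rho.
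\]
We have $|Q|\geq\widetilde X^1+\widetilde X^2-2b$, and $Q$ does not
change sign on $[\sigma,\tau]$. Hence, for large $m$,
\[
\Ee_m|Q_\tau|=\Ee_m|Q_\sigma|\geq2\,\Ee_m[K_\sigma]-2b\geq b.
\]

On $[\sigma,\tau]$ the minimum $y$ is a fixed coordinate, so $y-K$ is a
martingale there. It follows that $e^{(K_t-K_\sigma)/(2b)}(2b-y_t)$ is
a supermartingale on this interval, and so
$\Ee_m[e^{(K_\tau-K_\sigma)/(2b)}]\leq2$. Consequently
$\Pp_m(\tau=t_m)\leq2e^{1-m/(2b)}$. If $Q_\tau\neq0$, then $\rho<t_m$
or $\tau=t_m$. By the Cauchy--Schwarz inequality,
\[
b\leq\Ee_m|Q_\tau|\leq Cm^2\bigl(e^{-m^2}+e^{-m/(2b)}\bigr)^{1/2},
\]
which is false for large $m$.
\end{proof}

\subsection{The sharp threshold}

\begin{theorem}[Number, accuracy and surplus]\label{thm:sharp}
Let $n\geq2$ and $h\geq3\eps>0$, and define $a_n(\eps,h)$ by
\eqref{eq:threshold}. The following hold for every $f$ and $\nu$ as in
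Section~2.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If the reflection is continuous and
$\|K_T\|_\infty<a_n(\eps,h)$, there is an $(n,\eps,h)$-cover by optimal
claims.
\item For every $a>a_n(\eps,h)$, there is a continuous reward with
continuous reflection and $K_T=a$ that has no $(n,\eps,h)$-cover.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: Existence.}
Choose $\theta\in(0,1)$ with
$\|K_T\|_\infty<\theta a_n(\eps,h)=a_n(\theta\eps,\theta h)$.
Lemma~\ref{lem:long} gives a scheme with accuracy $\theta\eps$, height
$\theta h$, length greater than $\|K_T\|_\infty$, and mesh at most
$(1-\theta)\eps/3$. Proposition~\ref{prop:scheme} then gives the cover.

\step{Step 2: Rewards with fast reflection.}
For $m>1/T$, take the reward of Remark~\ref{rem:prescribe} with
$K_t=a\min(mt,1)$. Suppose that each of these rewards has a cover. For
one of its surpluses $X^i$, put
\[
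e_m:=\Ee\int_0^{1/m}\bigl(|H^i_t|^2+\|l^i_t\|_\nu^2\bigr)dt,\qquad
r_m:=\Ee\int_0^{1/m}|g^i_t|\,dt.
\]
Since $0\leq X^i\leq h$, It\^o's formula for $(X^i)^2$ and the
Lipschitz property of $g$ give
\[
e_m\leq h^2+2hr_m,\qquad r_m\leq\frac{2Lh}{m}+L\sqrt{\frac{2e_m}{m}}.
\]
Thus $(e_m)$ is bounded and $r_m\to0$.

\step{Step 3: The contradiction.}
Taking expectations in \eqref{eq:surplus}, we find
\[
na-o(1)\leq\sum_i\Ee[X^i_{1/m}]\leq(n-1)h+\eps.
\]
If $\nu(E)=\infty$, this contradicts $a>a_n$.

If $\nu(E)<\infty$, fix $\eta>0$ with
$a>a_n^{\mathrm f}(\eps+2\eta,h+6\eta)$. Apply Lemma~\ref{lem:linear}
with $t_0=0$ and $t'=1/m$. Step~2 gives $\Ee[\Theta_{1/m}]\to0$, and
therefore
\[
\Pp(K_\rho<a)=\Pp(\rho<1/m)\longrightarrow0.
\]
By continuity, $\widetilde X$ stays in the closed set
$\Sigma(\eps+2\eta,h+6\eta)$. Proposition~\ref{prop:lower}, applied to
$\widetilde X$ and $K_{\cdot\wedge\rho}$, bounds $\Pp(K_\rho<a)$ below
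by a positive constant independent of $m$. This is a contradiction.
\end{proof}

\begin{remark}
Letting $\eps\to0$ in (ii) shows that the factor $n/(n-n_0)$ in
\eqref{eq:linear-bound} cannot be lowered. We make no assertion about
the critical case $\|K_T\|_\infty=a_n(\eps,h)$.
\end{remark}

\subsection{Exact representation}

The rewards in the preceding lower bounds reflect too quickly for jumps
of finite intensity to be useful. When the rate of reflection is
square-integrable, jumps allow an exact representation. We need the
driver not to cancel their compensator.

\begin{assumptionB}
There are a measurable $E_0\subset E$, with
$\lambda:=\nu(E_0)\in(0,\infty)$, and a constant $c>0$ such that,
$d\Pp\otimes dt$-a.e., for all $y,z,k$ and all $b\geq0$,
\[
f(t,y,z,k+b\ind_{E_0})-f(t,y,z,k)\geq(c-\lambda)b.
\]
\end{assumptionB}

This holds if $\nu\neq0$ and the family $\gamma$ in Assumption~A is
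bounded away from $-1$, for instance if $f$ does not depend on $k$. It
also holds whenever $\nu(E)>L^2$: choose $\lambda>L^2$ and
$c=\lambda-L\sqrt\lambda$.

\begin{theorem}[The minimum of two claims]\label{thm:exact}
Suppose that the reflection is continuous.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If Assumption~B holds and $dA_t=\alpha_t\,dt$ with
$\alpha\in\mathbb H^2$, there are two optimal claims such that
\[
\boxed{R_t=D^1_t\wedge D^2_t,\qquad0\leq t\leq T.}
\]
\item Let $\nu=0$. Suppose that there are countably many claims such
that, almost surely, at each time one of them equals $R$. Then the
support of $dA$ almost surely has empty interior.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $\dot K_t=e^{-\mu t}\alpha_t\geq0$. The continuous map
$b\mapsto\lambda b+g(t,0,0,b\ind_{E_0})$ vanishes at $0$, and by
Assumption~B it increases with slope at least $c$. Inverting it gives a
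predictable process $b$ with
\begin{equation}\label{eq:balance}
\lambda b_t+g(t,0,0,b_t\ind_{E_0})=\dot K_t,\qquad
0\leq b_t\leq\dot K_t/c,\qquad d\Pp\otimes dt\text{-a.e.}
\end{equation}

Let $T_0=0$, and let $T_1<T_2<\cdots$ be the jump times of $N$ with
mark in $E_0$. On $(T_j,T_{j+1}]$, call the first surplus \emph{low} and
the second \emph{high} if $j$ is even, and exchange the names if $j$ is
odd. Start both at zero, take $H=0$, and take
\[
l_t=b_t\ind_{E_0}\ \text{ for the low surplus},\qquad
l_t=-X_{t-}\ind_{E_0}\ \text{ for the high surplus}.
\]
Between jumps, \eqref{eq:surplus} reads
$\dot X=\dot K-g(t,X,0,l)-\int_El\,d\nu$. By \eqref{eq:balance}, the low
surplus stays at zero if it starts there. The high surplus solves
\[
\dot X_t=\dot K_t+\lambda X_t-g(t,X_t,0,-X_t\ind_{E_0}).
\]
The right-hand side is Lipschitz in $X_t$ and nonnegative at $X_t=0$,
so this surplus stays nonnegative. At $T_{j+1}$ the high surplus jumps
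to $0$ and the low one jumps to $b_{T_{j+1}}\geq0$, and the
construction continues. Thus $X^1\wedge X^2=0$ on $[0,T]$.

By Gronwall's lemma,
\[
\sup_tX^i_t\leq C\Bigl(K_T+\int_0^T\!\!\int_{E_0}b_t\,N(dt,de)\Bigr).
\]
This belongs to $L^2$, since $b\in\mathbb H^2$ and $\lambda<\infty$.
Hence $X^i\in\mathcal S^2$ and $l^i\in\mathbb H^2_\nu$, and the two
surpluses define optimal claims.

(ii) Almost surely, the following holds for every $i$ and every
interval with rational endpoints. If $X^i$ vanishes on the interval,
then its quadratic variation is constant there. Hence $H^i=0$ and
$g^i=0$ almost everywhere on it, and $\int H^i\,dW$ is constant on it.
By \eqref{eq:surplus}, $K$ is constant on it too.

The zero sets of the $X^i$ are closed and cover $[0,T]$. By Baire's
theorem, every interval has a subinterval contained in one of them.
So no interval is contained in the support of $dA$.
\end{proof}

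\subsection{The American put}

Let $f=0$ and $\mu=0$, and fix an interest rate $r>0$ and a strike
$\kappa>0$. Let $S$ be a price process such that $e^{-rt}S_t$ is a
nonnegative c\`adl\`ag martingale, and put
$Y_t=e^{-rt}(\kappa-S_t)^+$. Then $R$ is the discounted price of the
American put. Claims are the discounted prices of square-integrable,
possibly path-dependent, European options that dominate it.

\begin{corollary}\label{cor:put}
\leavevmode
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item If $\nu\neq0$, then $R$ is the minimum of two optimal claims.
\item Let $\nu=0$, let $S$ follow the Black--Scholes model, and put
$\bar a:=\kappa(1-e^{-rT})$. Then $R$ is not the minimum of finitely
many claims. For $n\geq2$ and $h\geq3\eps>0$, an $(n,\eps,h)$-cover
exists if $\bar a<a_n(\eps,h)$, and does not exist if
$\bar a>a_n(\eps,h)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Since $Y$ is c\`adl\`ag, $B_{T-}=0$. The process
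\[
Y_t+\kappa(1-e^{-rt})=\max\{\kappa-e^{-rt}S_t,\ \kappa(1-e^{-rt})\}
\]
is a bounded submartingale. So $Y$ is a semimartingale of class
$\mathcal H^1$, and the decreasing part of its drift is at most
$r\kappa\,dt$. For a reward of this class, $dA$ is dominated by the
decreasing part of the drift \cite[Theorem~3.3]{JN}. Thus
$dA_t\leq r\kappa\,dt$, and Theorem~\ref{thm:exact}(i) applies.

(ii) It is classical \cite{Jacka}, \cite[Section~2.7]{KS} that
\[
dA_t=r\kappa e^{-rt}\ind_{\{S_t\leq b(t)\}}\,dt,
\]
where the exercise boundary $b$ is bounded below by the perpetual
boundary $b_\infty>0$. With positive probability, $A$ is strictly
increasing on an interval. The first assertion therefore follows from
Theorem~\ref{thm:exact}(ii). Since $A_T\leq\bar a$, existence follows
from Theorem~\ref{thm:sharp}(i).

Suppose that a cover exists and that $a_n<a<\bar a$. Choose $t_0>0$
with $\kappa(e^{-rt_0}-e^{-rT})\geq a$. Apply
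Proposition~\ref{prop:lower} on $[t_0,T]$, under
$\Pp(\,\cdot\mid S_{t_0}\leq x)$, to the surpluses and to $A-A_{t_0}$.
It gives
\[
\frac{a-a_n}{2(a+h)}\leq
\Pp\Bigl(\sup_{t_0\leq t\leq T}S_t>b_\infty\Bigm|S_{t_0}\leq x\Bigr).
\]
The right-hand side tends to zero as $x\downarrow0$, a contradiction.
\end{proof}

\begin{example}[Two claims against three]
For the Black--Scholes put and $\eps<\bar a/2$, the infimum of the
numbers $h$ for which a $(2,\eps,h)$-cover exists is
\[
\eps+2\eps\,e^{\bar a/\eps-2}.
\]
For three claims, the corresponding infimum tends to $3\bar a$ as
$\eps\to0$. Take $\kappa=100$, $r=0.05$, $T=1$ and $\eps=0.01$. Three
claims with surplus at most $14.5$ then follow the discounted put price
to within one cent at all times. Two claims can do so only if the bound
on their surplus exceeds $10^{209}$.
\end{example}

\end{document}
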